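# Convex Bregman Balls: The Exact Condition for Distributed Stochastic Mirror Descent With Smooth Mirror Maps and Compact Local Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which mirror maps make distributed stochastic mirror descent correct when each agent has its own constraint set. We consider $C^3$ mirror maps with positive definite Hessian on an open convex domain, and compact convex constraint sets inside that domain. In the small step-size limit, the algorithm solves every such convex problem over every doubly stochastic, jointly connected network if and only if the Bregman divergence has convex sublevel sets in its second argument. This condition is strictly weaker than the customary separate convexity. It still gives an $O(\frac1{\eta T}+\eta)$ bound on the objective error after $T$ steps of size $\eta$, with constants polynomial in the network parameters. When it fails, two agents can freeze at infeasible points for all small step-sizes.**

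***Index Terms*— Distributed convex optimization, mirror descent, local constraints, Bregman balls, time-varying network**

## I. Introduction

In many multi-agent systems, both the costs and the constraints are private. Each agent can only project onto its own set, so the network has to find a feasible point while it optimizes. Euclidean methods for this task are well understood [1], [2]. Distributed mirror descent replaces the Euclidean distance by the Bregman divergence $B$ of a mirror map $\phi$, and keeps the arithmetic averaging between neighbors.

Its standard analysis assumes *separate convexity*, that is, convexity of $B(z,\cdot)$ [3]. This assumption is used for a common constraint set in [4], [5], and for different sets over a fixed graph in [6]. It excludes most mirror maps in use, as the recent work [7] documents. The methods of [7], [8] avoid it by averaging in the dual space, which changes the algorithm.

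Wang, Zhou and Hong [9] apply the arithmetic version, with fixed step-sizes and a time-varying network, to

$$\min\ F(x)=\sum_{i=1}^m f_i(x)\qquad \text{s.t. } x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where only agent $i$ knows $f_i$ and $X_i$. They assume convexity of $B$ in its first argument, which always holds, but their inequality (20) uses convexity in the second. This raises a question that we have not seen asked: *exactly which mirror maps does this algorithm tolerate?*

We answer it for $C^3$ mirror maps with positive definite Hessian and compact sets $X_i$ inside the open domain. Our contributions are the following.

- The algorithm is correct for all problems and networks if and only if all the balls $\{y:B(z,y)\le r\}$ are convex (Theorem 3.4).
- Under this condition we bound the objective error by $O(\frac1{\eta T}+\eta)$. For linearly regular sets, the same bound holds for the distance to $X$ (Theorem 3.2). This covers maps that are not separately convex, such as the logarithmic barrier of the Euclidean ball.
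- We give a spectral condition under which the algorithm freezes outside $X$ on a given fixed network (Theorem 3.3). On the domain $\mathbb R^n$ used in [9], with $n\ge2$, every nonquadratic mirror map in our class fails on every fixed connected network of at least two agents.

Section II collects the assumptions. Section III states the algorithm and proves the results, and Section IV concludes.

## II. Preliminaries and Assumptions

### A. Graph Theory

Communication at time $k$ is described by a nonnegative $m\times m$ matrix $W(k)=[w_{ij}^k]$. The link $(j,i)$ is active if $w_{ij}^k>0$.

*Assumption 2.1:* Each $W(k)$ is doubly stochastic. Its diagonal entries and all its other nonzero entries are at least $c\in(0,1)$. The links active during any $\kappa$ consecutive times form a strongly connected graph.

Put $\Phi(k,t)=W(k)\cdots W(t)$ for $k\ge t$, and $\Phi(t-1,t)=I$.

*Lemma 2.1 ([10, Lemma 3.2]):* Under Assumption 2.1, for $k\ge t$,
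$$\Big|[\Phi(k,t)]_{ij}-\frac1m\Big|\le\alpha\beta^{k-t+1},$$
where $\alpha=(1-\frac{c}{4m^2})^{-2}$ and $\beta=(1-\frac{c}{4m^2})^{1/\kappa}$.

Note that $\alpha\le2$ and $(1-\beta)^{-1}\le4m^2\kappa/c$.

### B. Convex Theory

*Assumption 2.2:* The set $\Omega\subseteq\mathbb R^n$ is open and convex, $\phi\in C^3(\Omega)$, and $\nabla^2\phi\succ0$ on $\Omega$.

The open simplex is included by working in its affine hull. Let
$$B(z,y)=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle .$$
Write $\phi''_y$ and $\phi'''_y$ for the second and third derivatives at $y$. The function $b=B(z,\cdot)$ satisfies

$$\langle\nabla b(y),u\rangle=\phi''_y[u,y-z],\qquad \nabla^2b(y)[u,u]=\phi''_y[u,u]+\phi'''_y[u,u,y-z]. \tag{2}$$

*Definition 2.1:* The map $\phi$ has *convex Bregman balls* if $\{y\in\Omega:B(z,y)\le r\}$ is convex for all $z\in\Omega$ and $r\ge0$.

We will use the following differential form of this property: for all $y,z\in\Omega$ and $u\in\mathbb R^n$,

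$$\phi''_y[u,y-z]=0\quad\Longrightarrow\quad\phi''_y[u,u]+\phi'''_y[u,u,y-z]\ge0. \tag{3}$$

Separate convexity demands the last inequality for every $u$.

*Assumption 2.3:*

(a) The sets $X_i\subset\Omega$ are compact and convex, and $X\neq\emptyset$. We fix a compact convex set $K\subset\Omega$ containing all of them.

(b) Each $f_i$ is convex on $\Omega$ and $G$-Lipschitz on $K$.

(c) The stochastic subgradients satisfy $\|d_i^k\|\le G$ and $\mathbb E[d_i^k\mid\mathcal F_k]\in\partial f_i(x_i^k)$, where $\mathcal F_k$ is the history before they are drawn.

Let $D>0$ bound the diameter of $K$, and let $\sigma>0$ satisfy $\nabla^2\phi\succeq\sigma I$ on $K$. Problem (1) has optimal value $F^*$ and solution set $X^*$.

Throughout, $C$ denotes constants of size at most $C_0(m\kappa/c)^p$, where $p$ depends only on $(\phi,K)$ and $C_0$ only on $(\phi,K,G)$.

## III. Distributed Algorithm and Main Results

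---
**Algorithm 1** Distributed stochastic mirror descent [9]

**Input:** horizon $T$, step-size $\eta>0$, points $x_i^1\in X_i$.

For $k=1,\dots,T$, each agent $i$ draws $d_i^k$ and computes
$$v_i^k=\arg\min_{v\in X_i}\big\{\eta\langle d_i^k,v\rangle+B(v,x_i^k)\big\},\qquad x_i^{k+1}=\sum_{j=1}^m w_{ij}^kv_j^k. \tag{4}$$

**Output:** $\hat x_i^T=\frac1T\sum_{k=1}^Tx_i^k$.

---

We call the algorithm *consistent* on an instance if, for every $j$, $\mathbb E\operatorname{dist}(\hat x_j^T,X^*)\to0$ as $\eta\to0$ and $\eta T\to\infty$.

*Remark 3.1:* All iterates lie in $K$, but $x_i^k$ need not lie in $X_i$ for $k\ge2$. Individual step-sizes $\eta_i$, as in [9], amount to taking $\eta=\max_i\eta_i$ and replacing $f_i$ by $(\eta_i/\eta)f_i$.

Without separate convexity, Jensen's inequality fails in the averaging step. The first lemma restores it by perturbing the weights. Its first assertion is an instance of the second-order test for quasiconvexity [11]. We need in addition the size of the perturbation.

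*Lemma 3.1:* Under Assumption 2.2, $\phi$ has convex Bregman balls if and only if (3) holds. In that case there is $A=A(\phi,K)\ge1$ with the following property. For every $z\in K$ and every convex combination $x=\sum_jw_jv_j$ of points of $K$, there are numbers $\rho_j\ge1/A$ with $\sum_jw_j\rho_j=1$ and

$$B(z,x)\le\sum_jw_j\rho_jB(z,v_j),\qquad \sum_jw_j(\rho_j-1)^2\le A^2\sum_jw_j\|v_j-x\|^2. \tag{5}$$

*Proof:* Put $b=B(z,\cdot)$. If (3) fails at $(y,z,u)$, then by (2) the function $t\mapsto b(y+tu)$ has a strict local maximum at $0$. Hence some ball is not convex.

Now assume (3). Take $y,z\in K$ with $\zeta=y-z\ne0$, and let $\|\cdot\|_y$ be the norm of $\phi''_y$. Decompose an arbitrary vector as $h=u+\lambda\zeta$ with $\phi''_y[u,\zeta]=0$. Then
$$\nabla^2b(y)[h,h]=\nabla^2b(y)[u,u]+\lambda^2\|\zeta\|_y^2+\lambda\phi'''_y[2u+\lambda\zeta,\zeta,\zeta].$$
The first two terms are nonnegative. Also $\|2u+\lambda\zeta\|_y\le2\|h\|_y$ and $\lambda\|\zeta\|_y^2=\langle\nabla b(y),h\rangle$. By compactness there is $\Lambda=\Lambda(\phi,K)$ such that

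$$\nabla^2b(y)[h,h]\ge-\Lambda\|h\|\,|\langle\nabla b(y),h\rangle|. \tag{6}$$

This is trivially true for $y=z$ as well.

Let $g(t)=b(x+t(v_j-x))$ and $\ell=\Lambda\|v_j-x\|$. By (6), $g''+\ell|g'|\ge0$ on $[0,1]$. Put $J(t)=\exp(\ell\int_0^t\operatorname{sgn}g')$. The function $Jg'$ is Lipschitz with nonnegative derivative almost everywhere, so $g'(t)\ge g'(0)/J(t)$. Integration gives
$$\langle\nabla b(x),v_j-x\rangle\le\theta_j\big(b(v_j)-b(x)\big),\qquad\theta_j=\Big(\int_0^1\frac{dt}{J(t)}\Big)^{-1}\in[e^{-\ell},e^{\ell}].$$
Multiply by $w_j$ and sum. The left side vanishes, and we obtain the first inequality in (5) with $\rho_j=\theta_j/\bar\theta$, where $\bar\theta=\sum_jw_j\theta_j$. Moreover $\rho_j\ge e^{-2\Lambda D}$, and
$$\sum_jw_j(\rho_j-1)^2\le\bar\theta^{-2}\sum_jw_j(\theta_j-1)^2\le\Lambda^2e^{4\Lambda D}\sum_jw_j\|v_j-x\|^2 .$$
Finally, (5) implies $b(x)\le\max_jb(v_j)$. Since $K$ can be any compact convex subset of $\Omega$, the balls are convex. ∎

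Products of the factors $\rho_j$ can be exponentially small. The next lemma will show that this is rare. It adapts the negative-moment estimates for exponentials of BMO martingales [12].

*Lemma 3.2:* In the setting of (5), let $\Psi(y)=2D^2-\|y-z\|^2$ and $a=\min\{1,(2AD+2A^5D^2)^{-1}\}$. Then
$$\sum_jw_j\rho_j^{-a}\Psi(v_j)\le\Psi(x).$$

*Proof:* On $K$, the function $\Psi$ is $2D$-Lipschitz and takes values in $[D^2,2D^2]$. With $V=\sum_jw_j\|v_j-x\|^2$, we have $\sum_jw_j\Psi(v_j)=\Psi(x)-V$. For $\rho\ge1/A$, Taylor's formula gives
$$\rho^{-a}\le1-a(\rho-1)+aA^3(\rho-1)^2 .$$
Since $\sum_jw_j(\rho_j-1)=0$, the sum in question is at most
$$\Psi(x)-V-a\sum_jw_j(\rho_j-1)\big(\Psi(v_j)-\Psi(x)\big)+2aA^5D^2V .$$
By (5) and the Cauchy–Schwarz inequality, the third term is at most $2aADV$. The choice of $a$ completes the proof. ∎

Suppose that the balls are convex. Fix $z\in X^*$, a horizon $T$ and one realization of the algorithm. Applying Lemma 3.1 to each average in (4) gives row-stochastic matrices $\widetilde W(k)=[w_{ij}^k\rho_{ij}^k]$. Define probability row vectors backward in time by
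$$\pi^{T+1}=\mathbf 1^\top/m,\qquad\pi^k=\pi^{k+1}\widetilde W(k).$$
Then

$$\sum_i\pi_i^{k+1}B(z,x_i^{k+1})\le\sum_i\pi_i^kB(z,v_i^k). \tag{7}$$

Such absolute probability sequences are a standard tool for row-stochastic networks [13]. Here they depend on the future of the trajectory, so we must eliminate them before taking expectations.

Put $s_i^k=v_i^k-x_i^k$ and $\bar x^k=\frac1m\sum_ix_i^k$, and define
$$S_k=\max_i\|s_i^k\|,\qquad e_k=S_k+\max_i\|x_i^k-\bar x^k\|,\qquad\Delta_k=\|\pi^k-\mathbf 1^\top/m\|_1 .$$

*Theorem 3.1 (Disagreement):* Let Assumptions 2.1–2.3 hold, and let $\phi$ have convex Bregman balls. Then every realization satisfies
$$\sum_{k=1}^T(e_k^2+\Delta_k^2)\le C\Big(1+\sum_{k=1}^T\sum_{i=1}^m\pi_i^k\|s_i^k\|^2\Big).$$

*Proof: Step 1: reduction to $S_k$.* Unrolling $x_i^{k+1}=\sum_jw_{ij}^k(x_j^k+s_j^k)$ and using Lemma 2.1 gives
$$\|x_i^k-\bar x^k\|\le m\alpha\Big(\beta^{k-1}D+\sum_{t<k}\beta^{k-t}S_t\Big).$$
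Next, let $r^k=\pi^{k+1}(\widetilde W(k)-W(k))$. Its entries sum to zero. All the points $v_j^k$ and $x_i^{k+1}$ lie within $e_k$ of $\bar x^k$, so (5) gives $\|r^k\|_1\le2Ae_k$. Since
$$\pi^k-\mathbf 1^\top/m=\sum_{t=k}^Tr^t\,\Phi(t-1,k),$$
Lemma 2.1 yields $\Delta_k\le2Am\alpha\sum_{t=k}^T\beta^{t-k}e_t$. Two applications of Young's convolution inequality now give

$$\sum_{k=1}^T(e_k^2+\Delta_k^2)\le C\Big(1+\sum_{k=1}^TS_k^2\Big). \tag{8}$$

*Step 2: two backward random walks.* Let $L$ be the least positive integer with $\alpha\beta^L\le\frac1{2m}$. Fix $k\le T$ with $S_k>0$, and put $N=\min\{k+L,T+1\}$.

Keeping the realization fixed, consider two laws for an auxiliary Markov chain of agents $I_N,I_{N-1},\dots,I_k$. Under both, $I_N$ has distribution $\pi^N$. The transition from $I_{t+1}$ to $I_t$ has matrix $W(t)$ under $\mathsf P$ and matrix $\widetilde W(t)$ under $\widetilde{\mathsf P}$. Thus $I_t$ has distribution $\pi^t$ under $\widetilde{\mathsf P}$. The likelihood ratio of the path down to time $t$ is
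$$Z_t=\prod_{l=t}^{N-1}\rho^l_{I_{l+1}I_l}.$$

Let $\mathcal H$ be the event that $\|s^t_{I_t}\|\ge S_k/L$ for some $t\in\{k,\dots,N-1\}$. Let $\tau$ be the largest such $t$, and set $\tau=k$ outside $\mathcal H$. This is a stopping time for the backward chain.

Under $\mathsf P$, the variable $I_k$ takes each value with probability at least $\frac1{2m}$. This follows from Lemma 2.1 if $N=k+L$, and from double stochasticity if $N=T+1$. Some agent attains $S_k$, so $\mathsf P(\mathcal H)\ge\frac1{2m}$.

*Step 3: comparison of the laws.* Put $Y_t=Z_t^{-a}\Psi(v^t_{I_t})$, and let $\mathsf E$ denote expectation under $\mathsf P$. Lemma 3.2 gives $\mathsf EY_{N-1}\le2D^2$. On $\{\tau<t\}$ we have $\|s^t_{I_t}\|\le D/L$. The same lemma therefore gives, on this event,
$$\mathsf E[Y_{t-1}\mid I_N,\dots,I_t]\le Z_t^{-a}\Psi(x^t_{I_t})\le(1+2/L)Y_t .$$
There are fewer than $L$ such steps. Hence $\mathsf EY_\tau\le2\exp(2)D^2$ and $\mathsf EZ_\tau^{-a}\le15$.

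Since $\widetilde{\mathsf P}(\mathcal H)=\mathsf E[Z_\tau1_{\mathcal H}]$, Hölder's inequality gives
$$\mathsf P(\mathcal H)^{1+a}\le\widetilde{\mathsf P}(\mathcal H)^a\,\mathsf EZ_\tau^{-a}.$$
Thus $\widetilde{\mathsf P}(\mathcal H)\ge\gamma:=[15(2m)^{1+a}]^{-1/a}$, and
$$\sum_{t=k}^{N-1}\sum_i\pi_i^t\|s_i^t\|^2=\widetilde{\mathsf E}\sum_{t=k}^{N-1}\|s^t_{I_t}\|^2\ge\frac{\gamma S_k^2}{L^2}.$$
Summing over $k$ counts each $t$ at most $L$ times. Therefore
$$\sum_kS_k^2\le L^3\gamma^{-1}\sum_{k,i}\pi_i^k\|s_i^k\|^2 .$$
The factor $L^3\gamma^{-1}$ is polynomially bounded in $m\kappa/c$, so (8) proves the theorem. ∎

We can now derive the convergence rate.

*Theorem 3.2 (Convergence rate):* Let Assumptions 2.1–2.3 hold, let $\phi$ have convex Bregman balls, and let $0<\eta\le1$. Put $\varepsilon=\frac1{\eta T}+\eta$. For every agent $j$ and every $x^*\in X^*$:

(a) The objective errors satisfy
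$$\frac1T\sum_{k=1}^T\sum_{i=1}^m\mathbb E[f_i(x_i^k)-f_i(x^*)]\le C\varepsilon,\qquad\mathbb EF(\hat x_j^T)-F^*\le C\varepsilon .$$

(b) The constraint violation satisfies $\mathbb E\max_i\operatorname{dist}(\hat x_j^T,X_i)\le C\sqrt{1/T+\eta}$.

(c) If $\operatorname{dist}(x,X)\le R\max_i\operatorname{dist}(x,X_i)$ on $K$ for some $R\ge1$, then
$$\mathbb E|F(\hat x_j^T)-F^*|+\mathbb E\operatorname{dist}(\hat x_j^T,X)\le CR^2\varepsilon .$$

*Proof:* Take $z=x^*$. Since $z\in X_i$, the optimality condition in (4) and the three-point identity give
$$\begin{aligned}B(z,v_i^k)&\le B(z,x_i^k)-B(v_i^k,x_i^k)+\eta\langle d_i^k,z-v_i^k\rangle\\&\le B(z,x_i^k)-\eta\langle d_i^k,x_i^k-z\rangle-\frac\sigma4\|s_i^k\|^2+\frac{\eta^2G^2}\sigma .\end{aligned}$$
Multiply by $\pi_i^k$, sum over $i$ and $k$, and telescope using (7):
$$\eta\sum_{k,i}\pi_i^k\langle d_i^k,x_i^k-z\rangle+\frac\sigma4\sum_{k,i}\pi_i^k\|s_i^k\|^2\le\max_{K\times K}B+\frac{\eta^2G^2T}\sigma .$$
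By Theorem 3.1, the second term on the left is at least $\nu\sum_k(e_k^2+\Delta_k^2)-\sigma/4$, for a constant $\nu>0$ with $1/\nu\le C$. Replacing $\pi_i^k$ by $1/m$ in the first term costs, at time $k$, at most
$$\eta GD\Delta_k\le\nu\Delta_k^2+\frac{\eta^2G^2D^2}{4\nu}.$$
Consequently,
$$\frac\eta m\sum_{k,i}\langle d_i^k,x_i^k-z\rangle+\nu\sum_ke_k^2\le C(1+\eta^2T).$$
The vectors $\pi^k$ no longer appear. Taking expectations and using the subgradient inequality gives

$$\frac\eta m\sum_{k,i}\mathbb E[f_i(x_i^k)-f_i(z)]+\nu\sum_k\mathbb Ee_k^2\le C(1+\eta^2T). \tag{9}$$

We have $\sum_if_i(x_i^k)\ge F(x_j^k)-2mGe_k$ and $2\eta Ge_k\le\frac\nu2e_k^2+2\eta^2G^2/\nu$. Hence

$$\frac\eta m\sum_k\mathbb E[F(x_j^k)-F^*]+\frac\nu2\sum_k\mathbb Ee_k^2\le C(1+\eta^2T). \tag{10}$$

Part (a) follows from (9), (10) and the convexity of $F$.

For the other parts, note that
$$\operatorname{dist}(x_j^k,X_i)\le\|x_j^k-v_i^k\|\le2e_k,\qquad F(x)-F^*\ge-mG\operatorname{dist}(x,X)\quad(x\in K). \tag{11}$$
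Inserting $F(x_j^k)-F^*\ge-mGD$ into (10) gives $\frac1T\sum_k\mathbb Ee_k^2\le C(1/T+\eta)$. Part (b) follows by convexity of the distances and the Cauchy–Schwarz inequality.

In case (c), insert $F(x_j^k)-F^*\ge-2mGRe_k$ instead, and use $2\eta GRe_k\le\frac\nu4e_k^2+4\eta^2G^2R^2/\nu$. This gives $\frac1T\sum_k\mathbb Ee_k^2\le C(1/T+R^2\eta^2)$. Since $T^{-1/2}\le\varepsilon$, we obtain $\mathbb E\operatorname{dist}(\hat x_j^T,X)\le CR^2\varepsilon$. By (11) this also bounds the negative part of $F(\hat x_j^T)-F^*$, and (a) completes the proof. ∎

*Remark 3.2:* The linear regularity required in (c) holds if $X$ has an interior point, or if all $X_i$ are polytopes [14]. The step-size $\eta=T^{-1/2}$ then gives the rate $O(T^{-1/2})$.

We turn to necessity. Let $m\ge2$, and let $W(k)\equiv W$ satisfy Assumption 2.1. Define
$$\vartheta(W)=\max_{0\ne\xi\perp\mathbf 1}\frac{\|\xi\|^2-\|W\xi\|^2}{2\langle\xi,(I-W)\xi\rangle}.$$
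The numerator equals $\sum_{i,j}w_{ij}(\xi_j-(W\xi)_i)^2$. It is positive because $W$ is irreducible with positive diagonal. The denominator exceeds it by $\|\xi-W\xi\|^2$, so $0<\vartheta(W)<1$. If $W$ is symmetric with second largest eigenvalue $\lambda_2$, then $\vartheta(W)=(1+\lambda_2)/2$.

*Theorem 3.3 (Freezing):* Let $W$ be as above and let Assumption 2.2 hold. Suppose that some $y,z\in\Omega$ and $u\in\mathbb R^n$ satisfy

$$\phi''_y[u,y-z]=0,\qquad\phi''_y[u,u]+\vartheta(W)\,\phi'''_y[u,u,y-z]<0. \tag{12}$$

Then there are polytopes $X_i\subset\Omega$ with $z\in\operatorname{int}X$, points $v_i^\circ\in X_i$ and $x_i^\circ\notin X_i$, and $\delta>0$ with the following property. If $x_i^1\in X_i$, $\|x_i^1-v_i^\circ\|\le\delta$ and $\eta\|d_i^k\|\le\delta$ for all $i$ and $k$, then
$$x_i^k=x_i^\circ\qquad\text{for all } i \text{ and all } k\ge3 .$$

*Proof:* Put $\zeta=y-z$, which is nonzero by (12). Let $\xi$ attain $\vartheta(W)$, and put $\xi'=W\xi$. For $\chi\in\mathbb R^m$ and small $t>0$, set
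$$v_i^\circ=y+t\xi_iu+t^2\chi_i\zeta,\qquad x_i^\circ=\sum_jw_{ij}v_j^\circ,\qquad g_i=\nabla\phi(x_i^\circ)-\nabla\phi(v_i^\circ).$$
Expand $\nabla\phi$ to second order at $y$. Because $\phi''_y[u,\zeta]=0$,

$$\langle g_i,v_i^\circ-z\rangle=t^2\Big(\mu_i+(W\chi-\chi)_i\,\phi''_y[\zeta,\zeta]\Big)+o(t^2), \tag{13}$$

where
$$\mu_i=\xi_i(\xi_i'-\xi_i)\,\phi''_y[u,u]+\tfrac12(\xi_i'^2-\xi_i^2)\,\phi'''_y[u,u,\zeta].$$
By (12),
$$\sum_i\mu_i=-\langle\xi,(I-W)\xi\rangle\Big(\phi''_y[u,u]+\vartheta(W)\phi'''_y[u,u,\zeta]\Big)>0 .$$
The range of $W-I$ is $\mathbf 1^\perp$. We can therefore choose $\chi$ so that, for every $i$, the coefficient of $t^2$ in (13) equals $\frac1m\sum_j\mu_j$. Fix $t$ so small that $v_i^\circ\in\Omega$ and $\langle g_i,v_i^\circ-z\rangle>0$ for all $i$.

Choose a closed cube $U\subset\Omega$ centered at $z$ such that $\langle g_i,v_i^\circ-z'\rangle>0$ for all $z'\in U$ and all $i$. Define
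$$X_i=\operatorname{conv}(\{v_i^\circ\}\cup U).$$
Then $\langle g_i,v_i^\circ-x\rangle\ge0$ on $X_i$. On the other hand, $g_i\neq0$ and strict monotonicity of $\nabla\phi$ give $\langle g_i,v_i^\circ-x_i^\circ\rangle<0$. Hence $x_i^\circ\notin X_i$.

The mirror step of agent $i$ from $x$ with subgradient $d$ returns $v_i^\circ$ if and only if
$$\langle\nabla\phi(x)-\eta d-\nabla\phi(v_i^\circ),\,v_i^\circ-z'\rangle\ge0\qquad\text{for all }z'\in U .$$
By compactness of $U$, this holds for all $(x,\eta d)$ in a neighborhood of $(x_i^\circ,0)$.

Since $x_i^1\in X_i$, the optimality condition gives $\|v_i^1-x_i^1\|\le\delta/\sigma$, where $\sigma$ corresponds to $K=\operatorname{conv}\bigcup_iX_i$. Thus $\|x_i^2-x_i^\circ\|\le\delta+\delta/\sigma$. For small $\delta$ it follows that $v_i^2=v_i^\circ$ and $x_i^3=x_i^\circ$. Induction completes the proof. ∎

Combining the last two theorems answers our question.

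*Theorem 3.4 (Characterization):* Under Assumption 2.2, the following are equivalent.

(a) The map $\phi$ has convex Bregman balls.

(b) Algorithm 1 is consistent on every instance satisfying Assumptions 2.1 and 2.3, from all initial points $x_i^1\in X_i$.

(c) Statement (b) holds for the instances with two agents, fixed symmetric weights, $f_1=f_2=0$, and polytopes $X_1,X_2$ that have a common interior point.

*Proof:* Assume (a), and let $\eta\to0$ and $\eta T\to\infty$. Theorem 3.2(b) and compactness give $\mathbb E\operatorname{dist}(\hat x_j^T,X)\to0$. Then Theorem 3.2(a) and (11) give $\mathbb E|F(\hat x_j^T)-F^*|\to0$. By compactness again, $\mathbb E\operatorname{dist}(\hat x_j^T,X^*)\to0$. This proves (b), which contains (c).

If (a) fails, then (3) fails by Lemma 3.1. Take two agents with $w_{12}=w_{21}=c$, so that $\vartheta(W)=1-c$. For small $c$, condition (12) holds. Theorem 3.3 then gives $\hat x_j^T\to x_j^\circ\notin X$, so (c) fails. ∎

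In dimension one, (3) always holds. In higher dimensions it can be checked explicitly for several common families.

*Corollary 3.1:* Let Assumption 2.2 hold with $n\ge2$.

(a) If $\Omega=\mathbb R^n$ and $\phi$ is not quadratic, then the conclusion of Theorem 3.3 holds for every fixed network with $m\ge2$ that satisfies Assumption 2.1.

(b) If $\phi(x)=\sum_lh(x_l)$ on $\Omega=\mathcal I^n$, where $\mathcal I$ is an open interval, then the balls are convex if and only if $B$ is separately convex.

(c) On an open simplex with at least three vertices, let $\phi(x)=\sum_lh(x_l)$ with $h''(s)=s^{q-2}$. The balls are convex if and only if $1\le q\le2$. For $q<1$, Theorem 3.3 applies to every fixed symmetric network with $\lambda_2>q/(2-q)$.

(d) On the open unit ball, let $\nabla\phi(x)=(1-\|x\|^2)^{-q}x$ with $q>0$. Then $B$ is never separately convex, and the Bregman balls are convex if and only if $q\le1$.

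*Proof:* (a) Choose $y$ with $\phi'''_y\ne0$. The cubic form $\phi'''_y[u,u,u]$ is odd and nonzero, so it is not constant on the connected ellipsoid $\phi''_y[u,u]=1$. It therefore has a nonzero tangential derivative somewhere. That is, there are $u,\zeta$ with $\phi''_y[u,\zeta]=0$ and $\phi'''_y[u,u,\zeta]\ne0$. Since $\vartheta(W)>0$, the point $z=y-t\zeta$ satisfies (12) for a suitable real $t$.

(b) Take $y_1=y_2=s$, $z_1=z_2=t$ and $u=(1,-1,0,\dots,0)$. Then $\phi''_y[u,y-z]=0$, and (3) gives $h''(s)+h'''(s)(s-t)\ge0$ for all $s,t\in\mathcal I$. By (2), this is separate convexity. The converse is immediate.

(c) Here
$$h''(s)+\vartheta h'''(s)(s-t)=s^{q-2}\big[1+\vartheta(q-2)(1-t/s)\big].$$
For $\vartheta=1$, this is nonnegative for all ratios $t/s>0$ exactly when $1\le q\le2$. The test in (b) is available in the simplex for all small $s,t$, and so for every ratio. Letting $t/s\to0$ gives (12) whenever $\vartheta(W)(2-q)>1$, which is the stated condition on $\lambda_2$.

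(d) Put $\omega=1-\|y\|^2$, $\zeta=y-z$ and $t=2\langle y,\zeta\rangle/\omega$. Then $t\ge-2\|y\|/(1+\|y\|)>-1$. Differentiation gives

$$\omega^q\nabla^2b(y)[u,u]=(1+qt)\|u\|^2+\frac{2q}\omega\Big[\big(1+(q+1)t\big)\langle y,u\rangle^2+2\langle y,u\rangle\langle u,\zeta\rangle\Big]. \tag{14}$$

The condition $\phi''_y[u,\zeta]=0$ reads $\langle u,\zeta\rangle=-qt\langle y,u\rangle$. Under it, (14) becomes
$$(1+qt)\|u\|^2+\frac{2q}\omega\big(1+(1-q)t\big)\langle y,u\rangle^2,$$
which is nonnegative for $0<q\le1$.

Now place $y$ and $z$ on the same ray. Let $\|z\|\to1$ and then $\|y\|\to1$, so that $t\to-1$ and $\omega\to0$. If $q>1$, a nonzero $u\perp y$ violates (3). For every $q>0$, a unit vector $u$ parallel to $y$ makes (14) tend to $-\infty$, so separate convexity fails. ∎

*Remark 3.3:* By part (d), Theorem 3.2 applies to the barrier $-\frac12\log(1-\|x\|^2)$ and to the Hellinger map $-\sqrt{1-\|x\|^2}$. In contrast, part (c) shows that the logarithmic barrier of the simplex can freeze on every fixed symmetric network with $\lambda_2>0$.

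*Remark 3.4:* The map $\frac12\|x\|^2+\frac14\|x\|^4$ on $\mathbb R^2$ meets the stated assumptions of [9]. Apply part (a) with two agents and $f_i(x)=\|x-z\|$. The averaged objective error tends to $\sum_i\|x_i^\circ-z\|>0$ for every small $\eta$. Hence [9, Theorem 3.2] needs an additional hypothesis on $\phi$.

## IV. Conclusions

For $C^3$ mirror maps with positive definite Hessian and compact local constraint sets inside the domain, convexity of the Bregman balls decides whether distributed stochastic mirror descent is consistent on all problems and networks. It suffices for the usual fixed step-size objective bound, and without it two agents can freeze outside the feasible set.

Two questions remain open. Our rate does not cover sets that touch the boundary of $\Omega$, because its constants depend on $K$. Also, for one prescribed network, condition (12) is sufficient for failure, and we have not shown that it is necessary.
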